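# Combining inferential models with possibilistic priors: sharp error bounds and uniform improvements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A valid prior-free inferential model (IM) can be combined with a possibilistic prior by Dempster's rule or by the normalized product rule. Martin (2022a) proved both rules valid on a narrow class of assertions and asked about the rest. We show that both fail, even in that paper's normal mean example, and we determine by how much. On the line, with unimodal data and prior contours, both are valid for every interval. For arbitrary assertions their worst-case error at level $\alpha$ is then exactly $3\alpha-2\alpha^{3/2}$, and for the usual normal mean contour it is at most $5\alpha/2$, with a sharp constant. Without unimodality, or in the plane with all sets convex, it is exactly $\alpha\{1+\log(1/\alpha)\}$. We then construct a coherent IM that is valid for all assertions and never exceeds the prior-free upper probability. If the prior contour is positive, no valid rule based only on the two contours improves on it uniformly over the assertions that exclude the data contour's modes. In the normal example, we also show that the largest possible uniform gain is exponentially small in the sample size. Validity is meant assertion-wise throughout, and the new IM need not be strongly valid.

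## 1 Introduction

An expert who says "I am 90% sure that the parameter lies between 1 and 2" has supplied useful information, but has not supplied a prior distribution. Martin (2022a) proposed a standard of reliability for this situation, extending the inferential model (IM) framework of Martin and Liu (2013). The *error* of an IM at an assertion $A$ and a level $\alpha$ is the largest probability, over all priors compatible with the expert's statement, that $A$ is true and yet receives upper probability at most $\alpha$. The IM is *valid* if this error never exceeds $\alpha$.

A valid prior-free IM meets this standard by ignoring the expert. The difficulty is to use the expert's information and remain valid. Two questions were left open.

1. *Are Dempster's rule and the normalized product rule valid?* Propositions 6 and 7 of Martin (2022a) cover assertions on which the prior contour is constant, and simulations suggested that more was true. That paper's first open problem is to remove the restriction or explain it.
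2. *Can a valid IM be uniformly more efficient than the prior-free IM?* The product of the prior and prior-free upper probabilities is valid and smaller, but it need not be sub-additive. Section 4.2 of that paper asks for a reasonable IM that dominates this product, and its Section 7 reports an unsuccessful attempt at a uniform improvement.

The answer to the first question depends on geometry, and it is the same for both rules.

| Setting | Worst-case error | At $\alpha=0.05$ |
|---|---|---|
| Line, unimodal contours, interval assertions | $\alpha$ | 0.05 |
| Normal mean contour, unimodal prior, all assertions | between $\frac52\alpha-\frac32\alpha^{3/2}$ and $\frac52\alpha$ | 0.108 to 0.125 |
| Line, unimodal contours, all assertions | $3\alpha-2\alpha^{3/2}$ | 0.128 |
| No restriction, or the plane with convex cuts and assertions | $\alpha\{1+\log(1/\alpha)\}$ | 0.200 |

The upper bounds rest on a maximal function. It gives the exact worst-case error for every possibilistic prior and every assertion that omits a fully plausible point.

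The answer to the second question is yes. We give an explicit coherent construction and prove that it is optimal in the senses stated in Theorem 4. In the normal model we also bound the gain of *every* valid uniform improvement. For the expert's interval prior, and at parameter values outside the interval, our construction attains that bound up to a factor depending only on the expert's confidence.

Earlier work treats neighboring problems. Ermini Leaf and Liu (2012) studied Dempster's rule for hard parameter constraints, and Cella and Martin (2019) showed empirically that combining with expert opinion can destroy prior-free validity. Martin and Syring (2019) and Cella (2024, 2026) studied the fusion of several data-dependent IMs. There the product of two independent contours is calibrated by Fisher's (1932) function $\alpha\{1+\log(1/\alpha)\}$. Its appearance as an upper bound in our last row is therefore expected; what is new is that a fixed assertion can exhaust it. Martin (2022b, 2024) turned to strong validity and to other constructions, and Raner (2026) studied efficiency with a vacuous prior. We know of no earlier answer to either question.

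Section 2 fixes notation. Section 3 answers the first question and Section 4 the second. Section 5 lists some remaining problems.

## 2 Background

### 2.1 Setup and notation

The parameter space is $\mathbb T=\mathbb R^d$, assertions are Borel sets, and $\sup\varnothing=0$. A *contour* is a Borel function $\pi:\mathbb T\to[0,1]$ that attains the value 1. Its *modes* are the points where it equals 1, and its *cuts* are the sets $\{\pi>s\}$, $0<s<1$. A contour on the line is *unimodal* if its cuts are intervals.

Prior information is a contour $q$, whose set of modes is called the *core*. It defines $\overline Q(A)=\sup_A q$ and the credal set $\mathscr Q$ of probabilities dominated by $\overline Q$. Equivalently, $Q\in\mathscr Q$ if and only if $Q\{q(\Theta)\le v\}\le v$ for all $v\in[0,1]$ (Couso et al. 2001). Hence, for $Q\in\mathscr Q$, we have $q(\Theta)>0$ almost surely, and

$$\mathsf E_Q\,h(q(\Theta))\le\int_0^1h(v)\,dv\quad\text{for every non-increasing }h:(0,1]\to[0,1].\tag{1}$$

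An *experiment* is a model $\{\mathsf P_\theta\}$ for data $Y$ in a standard Borel space, together with jointly Borel contours $\pi_y$ such that

$$\mathsf P_\theta\{\pi_Y(\theta)\le\alpha\}\le\alpha\quad\text{for all }\theta\text{ and }\alpha.$$

The prior-free IM is $\overline\Pi_y(A)=\sup_A\pi_y$. Such suprema are universally measurable in $y$, and we work with completed probabilities. Three kinds of experiment will be used. Throughout, $Z$ is standard normal, $V$ is uniform on $(0,1)$, and $p(z)=2\Phi(-|z|)$.

- The *normal experiment* has $Y=\theta+n^{-1/2}Z$ and $\pi_y(\vartheta)=p\{n^{1/2}(y-\vartheta)\}$.
- The *scale experiment* has $Y=V^{1/n}\theta$. For $y\ne0$, put $\pi_y(\lambda y)=\lambda^{-n}$ for $\lambda\ge1$ and $\pi_y=0$ off this ray. Put $\pi_0=1_{\{0\}}$. The cuts are convex, and $\pi_Y(\theta)=V$ when $\theta\neq0$. For scalar $\theta>0$, this is the maximum of $n$ uniform observations on $(0,\theta)$.
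- The *finite experiment* built from pairs $(\theta_j,\sigma_j)$, $1\le j\le k$, of distinct points and arbitrary contours has $\pi_0\equiv1$ and $\pi_j=\sigma_j$. Under $\theta_j$, $Y=j$ with probability $\sigma_j(\theta_j)$ and $Y=0$ otherwise. Under all other parameter values, $Y=0$.

An IM assigns to each $y$ a monotone, sub-additive set function $F_y$ with $F_y(\varnothing)=0$ and $F_y(\mathbb T)=1$. It is *coherent* if each $F_y$ is an upper envelope of probabilities. Its error is

$$\operatorname{err}(A,\alpha)=\sup_{Q\in\mathscr Q}\int_A\mathsf P_\theta\{F_Y(A)\le\alpha\}\,Q(d\theta).$$

Following Definitions 2 and 3 of Martin (2022a), the IM is *valid* if $\operatorname{err}(A,\alpha)\le\alpha$ for all $A$ and $\alpha$. It is *strongly valid* if $F_Y(\{\Theta\})$ is stochastically no smaller than uniform under every $Q\in\mathscr Q$.

### 2.2 Two combination rules

For given $y$, let $f_A(s)=\overline Q(A\cap\{\pi_y>s\})$. Both rules have the form

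$$\overline\Pi_{y,q}(A)=N_y(A)/N_y(\mathbb T),$$

where

$$N_y(A)=\begin{cases}\int_0^1f_A(s)\,ds&\text{for Dempster's rule},\\ \sup_{0<s<1}s\,f_A(s)=\sup_A\pi_y\,q&\text{for the product rule}.\end{cases}$$

The integral is the probability that independent, uniformly chosen cuts of $\pi_y$ and $q$ meet inside $A$, as in Dempster (1967). If $N_y(\mathbb T)=0$, we use $\overline\Pi_y$; this convention plays no role.

In both cases $N_y$ is monotone and sub-additive, with $N_y(\{\theta\})=\pi_y(\theta)q(\theta)$. So, for finite $A$,

$$\overline\Pi_{y,q}(A)\le\frac{\sum_{\theta\in A}\pi_y(\theta)q(\theta)}{\sup_t\pi_y(t)q(t)},\tag{2}$$

whenever the denominator is positive.

## 3 Validity of the two rules

Everything in this section applies to both rules, and $0<\alpha<1$.

### 3.1 An exact error formula

Let $\mathcal S$ be a class of Borel sets that contains $\mathbb T$ and all singletons. An experiment is *of type $\mathcal S$* if all cuts of all its contours belong to $\mathcal S$. For $\theta\in A$ with $q(\theta)>0$, define

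$$M_A(\theta)=\sup_{S\in\mathcal S:\ \theta\in S}\frac{\overline Q(S)}{\overline Q(S\cap A)}\in[1,1/q(\theta)].$$

This is a possibilistic analogue of the reciprocal of the minimal function of Cruz-Uribe and Neugebauer (1995). Define also the non-increasing function

$$h(v)=\sup\{1\wedge\alpha M_A(\theta):\theta\in A,\ q(\theta)\ge v\},\qquad0<v\le1.$$

**Theorem 1.** *In every experiment of type $\mathcal S$, $\operatorname{err}(A,\alpha)\le\int_0^1h(v)\,dv$. If $A$ omits a point of the core, then this bound equals the supremum of the error over such experiments.*

*Proof.* Fix $\theta\in A$ with $q(\theta)>0$, and suppose $u=\pi_y(\theta)>0$. For $0<s<1$, the cut at level $us$ contains $\theta$. Therefore

$$f_A(us)\ge f_{\mathbb T}(us)/M_A(\theta)\ge f_{\mathbb T}(s)/M_A(\theta).$$

For Dempster's rule, integrate over $s$. For the product rule, multiply by $s$ and take the supremum. In either case $N_y(A)\ge uN_y(\mathbb T)/M_A(\theta)$, that is,

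$$\overline\Pi_{y,q}(A)\ge\pi_y(\theta)/M_A(\theta).\tag{3}$$

This also holds when $u=0$. Consequently $\mathsf P_\theta\{\overline\Pi_{Y,q}(A)\le\alpha\}\le h(q(\theta))$, and (1) gives the upper bound.

For the converse, fix $\varepsilon\in(0,1)$. Given $\theta\in A$ with $q(\theta)>0$, put $u_\theta=(1-\varepsilon)\{1\wedge\alpha M_A(\theta)\}$. There are a set $S\in\mathcal S$ containing $\theta$ and a point $z\in S\setminus A$ such that

$$u_\theta\,\overline Q(S\cap A)\le\alpha\,q(z).$$

Indeed, if $u_\theta\le\alpha$, take $S=\mathbb T$ and let $z$ be the omitted core point. Otherwise, since $u_\theta<\alpha M_A(\theta)$, there are $S\ni\theta$ and $z\in S$ with $q(z)>(u_\theta/\alpha)\overline Q(S\cap A)$, and this forces $z\notin A$.

The contour $\sigma_\theta=u_\theta1_S+(1-u_\theta)1_{\{z\}}$ has its cuts in $\mathcal S$. For this contour, $N(A)=u_\theta\overline Q(S\cap A)$ and $N(\mathbb T)\ge q(z)$. Both rules thus assign $A$ at most $\alpha$.

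Now fix $k$. For $1\le i\le k$, choose $\theta_i\in A$ with $q(\theta_i)\ge i/k$ and $u_{\theta_i}\ge(1-\varepsilon)^2h(i/k)$. If $A$ has no point with $q\ge i/k$, then $h(i/k)=0$, and we let $\theta_i$ be the omitted core point. The prior $k^{-1}\sum_i\delta_{\theta_i}$ belongs to $\mathscr Q$. In the finite experiment built from the distinct pairs $(\theta_i,\sigma_{\theta_i})$ with $\theta_i\in A$, the error is at least $(1-\varepsilon)^2k^{-1}\sum_ih(i/k)$. Let $k\to\infty$ and $\varepsilon\to0$. ∎

The upper bound treats $\pi_y(\theta)/M_A(\theta)$ as a weighted p-value, in the manner of Genovese et al. (2006) and of the regularizers in Martin (2024). The converse shows that these weights lose nothing. In particular, the restriction in Martin (2022a) is necessary when the data contour can have any shape.

**Corollary 1.** *Suppose $A$ omits a point of the core. The rules are valid at $A$, at every level and in every experiment, if and only if $q$ takes at most one positive value on $A$.*

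*Proof.* Let $\mathcal S$ consist of all Borel sets. Taking $S=\{\theta,z\}$, with $z$ the omitted core point, gives $M_A(\theta)=1/q(\theta)$. If $v$ is the only positive value of $q$ on $A$, then $\int h=v\wedge\alpha$. If there is none, then $h=0$. If there are two positive values $v<w$, then at $\alpha=v$ we have $\int h\ge v+(w-v)v/w>\alpha$. ∎

### 3.2 Sharp constants

The contours met in practice usually have convex cuts. On the line, this changes the picture.

**Theorem 2.**

*(a) Let $d=1$, and let $q$ and all $\pi_y$ be unimodal. Then $\operatorname{err}(A,\alpha)\le\alpha$ for every interval $A$. The same holds in $\mathbb R^d$ if $A$ and all cuts are products of intervals.*

*(b) The supremum of the error over all experiments on the line with unimodal contours, all unimodal priors and all assertions is $3\alpha-2\alpha^{3/2}$.*

*(c) In the normal experiment, for any $n$, the supremum over unimodal priors and all assertions lies between $\frac52\alpha-\frac32\alpha^{3/2}$ and $\frac52\alpha$.*

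*(d) The supremum over all experiments, priors and assertions is $\alpha\{1+\log(1/\alpha)\}$. It is approached by normal experiments with priors that are not unimodal. It is also approached in $\mathbb R^2$ with all cuts convex and $A$ a half-plane.*

We need two lemmas. The first uses the fact that a unimodal prior can pass through each plausibility level only twice.

**Lemma 1.** *If $d=1$, $q$ is unimodal and $\mathcal S$ is the class of intervals, then $\int_0^1h\le3\alpha-2\alpha^{3/2}$ for every $A$.*

*Proof.* Translate so that $q(0)=1$. Then $q$ is monotone on each side of 0. Let

$$E_\pm=\{q(t):t\in A,\ \pm t\ge0\}.$$

Call $(v,w)$ a *gap* if $v>0$ and it is a connected component of $(0,1)\setminus\overline{E_+}$ or of $(0,1)\setminus\overline{E_-}$. There are countably many gaps, and every point lies in at most two of them. Put

$$R(x)=1\vee\sup\{w/v:(v,w)\text{ is a gap and }v\ge x\}.$$

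We claim that $M_A(\theta)\le R(q(\theta))$. By symmetry, assume $\theta\ge0$. Let $S$ be an interval containing $\theta$, let $b=\overline Q(S\cap A)\ge q(\theta)>0$, and suppose $z\in S$ has $q(z)>b$.

If some $t\in A$ with $t\ge0$ satisfied $b<q(t)<q(z)$, then monotonicity on $[0,\infty)$ would give $z<t<\theta$. Then $t\in S\cap A$, contradicting the definition of $b$. So $(b,q(z))$ lies in a component $(v,w)$ of $(0,1)\setminus\overline{E_+}$. Since $q(\theta)\in E_+$ and $q(\theta)\le b<w$, we have $q(\theta)\le v$. Thus $(v,w)$ is a gap, and $q(z)/b\le w/v\le R(q(\theta))$. This proves the claim.

It follows that $h\le\alpha(R\wedge\alpha^{-1})$. By monotone convergence, it suffices to bound the integral of $R\wedge\alpha^{-1}$ when there are finitely many gaps. In that case

$$R(x)\wedge\alpha^{-1}=1+\sum_{j=1}^k(\rho_j-\rho_{j-1})\,1(x\le v_j),$$

where $1=\rho_0<\rho_1<\dots<\rho_k\le\alpha^{-1}$, and the $(v_j,w_j)$ are distinct gaps with $\rho_j\le w_j/v_j$.

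The interval $J_j=(v_j\rho_{j-1},v_j\rho_j)$ lies inside $(v_j,w_j)$. Hence $m=\sum_j1_{J_j}$ satisfies

$$0\le m\le2,\qquad\int_0^1\frac{m(x)}x\,dx=\log\rho_k\le\log(1/\alpha),\qquad\int_0^1(R\wedge\alpha^{-1})=1+\int_0^1m.$$

With $r=\sqrt\alpha$,

$$\int_0^1m=\int_0^1m(x)\Big(1-\frac rx\Big)dx+r\int_0^1\frac{m(x)}x\,dx\le2\int_r^1\Big(1-\frac rx\Big)dx+2r\log\frac1r=2(1-r).$$

Therefore $\int h\le\alpha(3-2r)$. ∎

The second lemma shows how the error builds up. Each plausibility level represented in an assertion can spend almost the whole allowance $\alpha$.

**Lemma 2.** *Consider a sequence of experiments and priors, and points $\theta_0,\dots,\theta_k$ with $q(\theta_j)=\alpha^{j/k}$. Suppose that, under each $\theta_j$:*

- *$\pi_Y(\theta_j)$ is uniform;*
- *$\pi_Y(\theta_i)\to0$ in probability for $i\ne j$;*
- *with probability tending to 1, $\pi_Y$ has a mode in the core.*

*Then $A=\{\theta_0,\dots,\theta_k\}$ satisfies*

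$$\liminf\operatorname{err}(A,\alpha)\ge\alpha\{1+k(1-\alpha^{1/k})\}.$$

*Proof.* Write $q_j=\alpha^{j/k}$ for $0\le j\le k$, and $q_{k+1}=0$. The prior with mass $q_j-q_{j+1}$ at $\theta_j$ belongs to $\mathscr Q$. Under $\theta_j$, (2) gives $\overline\Pi_{Y,q}(A)\le q_j\pi_Y(\theta_j)+o_P(1)$. So the lower limit of the error is at least $\sum_j(q_j-q_{j+1})\alpha/q_j$, which is the stated value. ∎

*Proof of Theorem 2.* **(a)** Three pairwise intersecting intervals have a common point, by Helly's theorem on the line. The same holds coordinatewise for products of intervals. Apply this to $A$, to a set $S\in\mathcal S$ that meets $A$, and to the cut $\{q>v\}$ with $0<v<\overline Q(S)\wedge\overline Q(A)$. It gives

$$\overline Q(S\cap A)\ge\overline Q(S)\wedge\overline Q(A)\ge\overline Q(S)\,\overline Q(A).$$

Thus $M_A\le1/\overline Q(A)$. Since $h(v)=0$ for $v>\overline Q(A)$, Theorem 1 bounds the error by $\alpha$.

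**(b)** Theorem 1 and Lemma 1 give the upper bound. For the lower bound, use the scale experiment and $(\theta_0,\theta_1,\theta_2)=(\frac12,1,-1)$. Let $q$ equal 1 on $[-1+n^{-2},1-n^{-2}]$, equal $\sqrt\alpha$ to the right of this interval, and equal $\alpha$ to its left.

Under each $\theta_j$, the mode $Y$ is in the core with probability at least $(1-n^{-2})^n\to1$. The contour vanishes at points whose sign differs from that of $\theta_j$. Under $\frac12$ we have $\pi_Y(1)\le2^{-n}$. Under $1$, the event $\pi_Y(\frac12)>0$ has probability $2^{-n}$. Now apply Lemma 2 with $k=2$.

**(c)** Translate so that $q(0)=1$, and consider $\theta\in A$ with $q(\theta)>0$. By symmetry, assume $\theta\ge0$. The sign of $Y-\theta$ is independent of the uniform variable $\pi_Y(\theta)$. So (3) gives

$$\mathsf P_\theta\{Y\le\theta,\ \overline\Pi_{Y,q}(A)\le\alpha\}\le\tfrac12h(q(\theta)).$$

For $y>\theta$ there is a different bound. Put $u=\pi_y(\theta)$. Cuts at levels $s\ge u$ lie to the right of $\theta$, so $f_{\mathbb T}(s)\le q(\theta)$ at those levels. Under either rule,

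$$N_y(\mathbb T)\le u+(1-u)q(\theta),\qquad N_y(A)\ge u\,q(\theta).$$

Put $c=1+1/\alpha$. If $\overline\Pi_{y,q}(A)\le\alpha$, then $1/u\ge c-1/q(\theta)$. This implies $u\le\chi(q(\theta))$, where $\chi(v)=1$ for $v\le\alpha$ and $\chi(v)=v/(cv-1)$ for $v>\alpha$. The function $\chi$ is non-increasing, and

$$\int_0^1\chi=\alpha+\frac{1-\alpha}c+\frac{2\log(1/\alpha)}{c^2}\le2\alpha+2\alpha^2\log(1/\alpha).$$

By (1) and Lemma 1,

$$\operatorname{err}(A,\alpha)\le\tfrac12\int h+\tfrac12\int\chi\le\tfrac52\alpha-\alpha^{3/2}\{1-\sqrt\alpha\log(1/\alpha)\}\le\tfrac52\alpha,$$

because $\sqrt\alpha\log(1/\alpha)\le2/e$.

For the lower bound, rescale so that $n=1$. Put $r=\sqrt\alpha$ and fix $0<\gamma<\alpha$. Let $q$ equal 1 on $[-L,L]$, equal $r$ to the right, and equal $\gamma$ to the left. Take $A=\{0,\ell,-\ell\}$ with $\ell=L+1/L$, and give these points prior masses $1-r$, $r-\gamma$ and $\gamma$. This prior belongs to $\mathscr Q$.

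Fix $Z$ and let $L\to\infty$. The upper limit of the right side of (2) is at most

- $p(Z)$, when $\theta=0$;
- $r\,p(Z)$, when $\theta=\ell$ and $Z<0$;
- $\gamma$, when $\theta=-\ell$, since the denominator is at least $\pi_Y(-L)\to p(Z)$.

By Fatou's lemma, the lower limit of the error is at least $(1-r)\alpha+(r-\gamma)\alpha/(2r)+\gamma$. Letting $\gamma\uparrow\alpha$ gives $\frac52\alpha-\frac32\alpha^{3/2}$.

**(d)** Since $M_A\le1/q$, we have $h(v)\le1\wedge\alpha/v$. Integration gives the upper bound.

In the normal experiment, take $\theta_j=j$ for $0\le j\le k$. Let $q=\alpha^{j/k}$ on $(j-1/n,j+1/n)$, and $q=1$ elsewhere. The conditions of Lemma 2 hold as $n\to\infty$. Then let $k\to\infty$.

In the plane, use the scale experiment with $n=1$, the assertion $A=\{\vartheta:\vartheta_2\ge1\}$, and

$$q(\vartheta)=1\wedge\exp\{-\vartheta_1-(\vartheta_2-1)/\varepsilon\}.$$

The cuts of $q$ are half-planes. Let $\Theta=(W,1)$, with $W$ standard exponential. Then $\Theta\in A$, and $q(\Theta)=e^{-W}$ is uniform, so this prior belongs to $\mathscr Q$.

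The set $A\cap\{\pi_Y>0\}$ is the ray $\{\lambda\Theta:\lambda\ge1\}$, and both contours decrease along it. Hence $N_Y(A)=Ve^{-W}$. Almost surely, the mode $Y=V\Theta$ is in the core for all small $\varepsilon$, and then $N_Y(\mathbb T)=1$. As $\varepsilon\to0$, the lower limit of the error is therefore at least $\mathsf P(Ve^{-W}\le\alpha)=\alpha\{1+\log(1/\alpha)\}$. ∎

**Remark 1.** In the lower bounds for (b) and (d), the normalizing constant equals 1 with probability tending to 1. The same lower bounds therefore apply to any rule that agrees with one of ours whenever data and prior have a common mode. Changing the treatment of conflict cannot remove the failure.

**Remark 2.** Theorem 2 also says how to repair the rules. In setting (b), replacing $\overline\Pi_{y,q}$ by $\psi(\overline\Pi_{y,q})$, where $\psi(x)=3x-2x^{3/2}$, restores validity. This $\psi$ is increasing and concave with $\psi(0)=0$ and $\psi(1)=1$, so the result is again an IM. No non-decreasing transformation that is smaller anywhere on $(0,1)$ works throughout that setting. In setting (c), it suffices to use $1\wedge\frac52\overline\Pi_{y,q}$.

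No constant factor restores *strong* validity throughout setting (c). Take $q(\vartheta)=1\wedge e^{-\vartheta/\varepsilon}$ and $\Theta=\varepsilon W$. On the event $Y\le0$ we have $\overline\Pi_{Y,q}(\{\Theta\})=p(Z)e^{-W}$. As $\varepsilon\to0$, the probability that $\overline\Pi_{Y,q}(\{\Theta\})\le\alpha$ has lower limit at least $\frac12\alpha\{1+\log(1/\alpha)\}$.

### 3.3 Example

The running example of Martin (2022a) is the normal experiment with the *interval prior*

$$q=\beta+(1-\beta)1_{[a,b]},\qquad0<\beta<1,$$

where $n=10$, $[a,b]=[1,2]$ and $\beta=0.1$. Theorem 2(a) shows that both rules are valid for all intervals and half-lines. Two points are enough to break them.

Take $A=\{1-\varepsilon,2\}$ and the prior $0.1\,\delta_{1-\varepsilon}+0.9\,\delta_2$. Put $L=\sqrt{10}$ and $x=L(y-1)$. As $\varepsilon\to0$, the upper limit of (2) is at most

$$\begin{cases}0.1+p(L-x)/p(x)&\text{if }x\le0,\\ 0.1\,p(x)+p(L-x)&\text{if }0\le x\le L.\end{cases}$$

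By log-concavity of the normal tail, the first expression is at most $0.1+p(L)\approx0.1016$. The second is convex, and is approximately $0.1016$ at both $x=0$ and $x=1.45$. So the bound is below $0.102$ for all $x\le1.45$. Fatou's lemma gives

$$\liminf_{\varepsilon\to0}\operatorname{err}(A,0.102)\ge0.1\,\Phi(1.45)+0.9\,\Phi(1.45-\sqrt{10})>0.13.$$

The simulation in Martin (2022a) put the exceptional prior mass at 0, more than three standard errors from the core. The violation above comes from placing it just outside the core.

## 4 Uniform gains in efficiency

### 4.1 Construction

The repairs in Remark 2 make some upper probabilities larger than the prior-free ones. We now ask for a valid IM that never does so. Define

$$g_y(u)=\sup_{t\in\mathbb T}q(t)\{u-\pi_y(t)\}_+$$

and

$$\overline\Pi^\star_y(A)=\begin{cases}1&\text{if }A\text{ contains a mode of }\pi_y,\\ \max\{\overline\Pi_y(A)\,\overline Q(A),\ g_y(\overline\Pi_y(A))\}&\text{otherwise}.\end{cases}$$

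The first term in the maximum is the product in Proposition 2 of Martin (2022a). The second term is needed for sub-additivity.

**Theorem 3.** *For every experiment and every prior contour, $\overline\Pi^\star_y$ is a coherent, valid IM, and*

$$\overline\Pi_y(A)\,\overline Q(A)\le\overline\Pi^\star_y(A)\le\overline\Pi_y(A)\quad\text{for all }y\text{ and }A.\tag{4}$$

*Proof.* The inequalities follow from the definition and from $g_y(u)\le u$.

Validity follows from the first inequality, by the argument in Martin (2022a). If $\overline Q(A)=0$, the error is zero. Otherwise, for $\theta\in A$,

$$\mathsf P_\theta\{\overline\Pi^\star_Y(A)\le\alpha\}\le\mathsf P_\theta\{\pi_Y(\theta)\le\alpha/\overline Q(A)\}\le\alpha/\overline Q(A),$$

and $Q(A)\le\overline Q(A)$ for every $Q\in\mathscr Q$.

For coherence, suppress $y$. Consider all probabilities of the form

$$P=q(t)\pi(t)\,\delta_t+q(t)\{\pi(\theta)-\pi(t)\}\,\delta_\theta+\{1-q(t)\pi(\theta)\}\,\delta_z,$$

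where $\pi(t)\le\pi(\theta)$ and $z$ is a mode. We show that their upper envelope is $\overline\Pi^\star$. Taking $t=\theta=z$ gives $\delta_z$, which settles the assertions that contain a mode.

Let $A$ contain no mode, and put $u=\overline\Pi(A)$. If $t\in A$, then $P(A)\le u\,\overline Q(A)$. If $t\notin A$, then $P(A)\le g(u)$. So the envelope is at most $\overline\Pi^\star(A)$.

Conversely, given $\theta,t\in A$, some member of the family gives $A$ mass at least $q(t)\pi(\theta)$; if $\pi(\theta)<\pi(t)$, replace $\theta$ by $t$. Given $\theta\in A$ and any $t$, some member gives $A$ mass at least $q(t)\{\pi(\theta)-\pi(t)\}_+$. Taking suprema yields $u\,\overline Q(A)$ and $g(u)$. ∎

The gain is strict under mild conditions. Suppose that $\pi_y$ is bounded away from zero on some cut of $q$. Then $g_y(u)<u$ for all $u>0$. Hence $\overline\Pi^\star_y(A)<\overline\Pi_y(A)$ whenever $A$ contains no mode, $\overline\Pi_y(A)>0$ and $\overline Q(A)<1$.

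**Remark 3.** If a possibility measure is preferred, use the contour

$$\vartheta\mapsto\pi_y(\vartheta)\,\overline Q\{t:\pi_y(t)\le\pi_y(\vartheta)\}.$$

It equals 1 at the modes and is at most $\pi_y$. For any $\theta$ and $t$, it is at least $\pi_y(\theta)q(t)$ at whichever of the two has the larger value of $\pi_y$. Its possibility measure therefore satisfies (4) and is valid.

### 4.2 Optimality

Fix $q$. A *combination rule* assigns to each contour $\pi$ a monotone, sub-additive set function $F_\pi$ with values in $[0,1]$. Like the rules in Section 3, it sees the experiment only through the observed contour. Call it *valid* if $y\mapsto F_{\pi_y}$ is valid in every experiment with a finite sample space. Write $\overline\Pi_\pi$ and $\overline\Pi^\star_\pi$ for the prior-free IM and our construction, viewed as combination rules.

**Theorem 4.** *Suppose $q>0$ everywhere, and let $F$ be a valid combination rule.*

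*(i) If $F_\pi\le\overline\Pi^\star_\pi$ for every $\pi$, then $F_\pi(A)=\overline\Pi^\star_\pi(A)$ whenever $A$ contains no mode of $\pi$.*

*(ii) If $q$ takes only the values 1 and $\beta$, and $F_\pi\le\overline\Pi_\pi$ for every $\pi$, then $F_\pi(A)\ge\overline\Pi^\star_\pi(A)$ whenever $A$ contains no mode of $\pi$.*

Part (i) says that the rule cannot be improved on these assertions. Part (ii) covers the interval prior, and says that it is the best uniform improvement on all of them at once.

*Proof.* We first show that

$$F_\pi(A)\ge\overline\Pi_\pi(A)\,\overline Q(A)\quad\text{for all }\pi\text{ and }A.\tag{5}$$

By monotonicity, it suffices to take $B=\{\theta,t\}$ and prove that $\alpha:=F_\pi(B)\ge\pi(\theta)q(t)$.

Use the finite experiment built from $(\theta,\pi)$. Give $\theta$ prior mass $q(\theta)$, and put the remaining mass at a core point. Validity gives $\alpha\ge\pi(\theta)q(\theta)$. This settles the case $q(t)\le q(\theta)$.

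Now let $q(t)>q(\theta)$, and suppose that $u:=\alpha/q(t)<\pi(\theta)$. Choose $z\notin B$ and put $\sigma=u+(1-u)1_{\{z\}}$. In case (i), $F_\sigma(B)\le\overline\Pi^\star_\sigma(B)=uq(t)=\alpha$. In case (ii), $q(t)=1$, so $F_\sigma(B)\le u=\alpha$.

Use the finite experiment built from $(\theta,\pi)$ and $(t,\sigma)$. Put prior masses $q(\theta)$, $q(t)-q(\theta)$ and $1-q(t)$ at $\theta$, $t$ and a core point, respectively. This prior belongs to $\mathscr Q$. Since $q(\theta)>0$,

$$\operatorname{err}(B,\alpha)\ge q(\theta)\pi(\theta)+\{q(t)-q(\theta)\}u>q(t)u=\alpha.$$

This contradiction proves (5).

Next, let $u=\overline\Pi_\pi(A)$, and take any $t$ with $s:=\pi(t)<u$. It remains to prove that $F_\pi(A)\ge q(t)(u-s)$. In case (ii) with $q(t)=\beta$, this follows from (5), because $\overline Q(A)\ge\beta$.

In the other cases put $B=\{\pi\le s\}$, which contains no mode. We claim that $F_\pi(B)\le s\,\overline Q(B)$. In case (i), this holds because $g(s)\le s\,\overline Q(B)$. In case (ii), it holds because $\overline Q(B)=q(t)=1$. Sub-additivity and (5) now give

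$$F_\pi(A)\ge F_\pi(A\cup B)-F_\pi(B)\ge(u-s)\,\overline Q(B)\ge(u-s)\,q(t).$$

Thus $F_\pi(A)\ge g(u)$. Together with (5), this proves both parts. ∎

Apart from $\pi$ itself, every contour in this proof is unimodal when $d=1$. The theorem therefore also holds for rules defined only on unimodal contours.

### 4.3 Example, continued

For the interval prior, put $m_y=\inf_{[a,b]}\pi_y$. If $A$ is disjoint from $[a,b]$ and contains no mode, then

$$\overline\Pi^\star_y(A)=\max\{\beta\,\overline\Pi_y(A),\ \overline\Pi_y(A)-m_y\}.\tag{6}$$

In the running example with $y=1.5$, the assertion $\Theta\notin[1,2]$ has prior-free upper probability $0.114$. The new IM reduces this to $0.0114$. That is the value given by Dempster's rule, now with validity for all assertions.

The gain in (6) is at most $m_y$, so it fades as the data become more precise than the prior. One might hope to do better by using the normal model itself, and not only its contour. The next result limits what that can achieve.

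**Theorem 5.** *In the normal experiment with any prior contour $q$, let $F_y$ be a valid IM such that $F_y\le\overline\Pi_y$ for all $y$. Define its gain at $\theta$ by $\Delta_y=\pi_y(\theta)-F_y(\{\theta\})$. Suppose $q(\theta)>0$, let $t\ne\theta$ be a core point, and put $D=(n/2)^{1/2}|\theta-t|$. Then*

$$\sup_{\theta'}\mathsf E_{\theta'}\Delta_Y^2\le\mathsf E_\theta\Delta_Y\le\frac2{q(\theta)}\,\Phi(-D).$$

*For the interval prior, with $\theta\notin[a,b]$ and $t$ the endpoint farther from $\theta$, the IM $\overline\Pi^\star_y$ satisfies*

$$\mathsf E_\theta\Delta_Y\ge(1-\beta)\,\Phi(-D).$$

*Proof.* Let $Z'$ be a standard normal variable independent of $Z$, and put $\delta=\sqrt2D$. Since $Z'-Z$ and $Z'+Z$ are independent,

$$\kappa:=\mathsf E_\theta\pi_Y(t)=\mathsf E_t\pi_Y(\theta)=\mathsf P(|Z'|\ge|Z-\delta|)=2\Phi(D)\Phi(-D).$$

Take $B=\{\theta,t\}$ and the prior $q(\theta)\delta_\theta+\{1-q(\theta)\}\delta_t$. Under this prior $B$ is surely true, so validity implies $\mathsf E F_Y(B)\ge\frac12$. On the other hand, sub-additivity gives

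$$F_y(B)\le\pi_y(\theta)-\Delta_y+\pi_y(t),$$

and $\Delta_y\ge0$. Therefore $\frac12\le\frac12+\kappa-q(\theta)\mathsf E_\theta\Delta_Y$, which proves the bound on $\mathsf E_\theta\Delta_Y$.

Write $z=n^{1/2}(y-\theta)$. Then $\Delta_y\le p(z)\le e^{-z^2/2}$, and under any $\theta'$ the density of $z$ is at most $(2\pi)^{-1/2}$. Hence

$$\mathsf E_{\theta'}\Delta_Y^2\le(2\pi)^{-1/2}\int\Delta_y\,e^{-z^2/2}\,dz=\mathsf E_\theta\Delta_Y.$$

For the last claim, $[a,b]$ lies between $\theta$ and $t$. By (6) and unimodality, for $y\ne\theta$,

$$\Delta_y=\{(1-\beta)\pi_y(\theta)\}\wedge m_y\ge(1-\beta)\{\pi_y(\theta)\wedge\pi_y(t)\}.$$

Finally,

$$\mathsf E_\theta\{\pi_Y(\theta)\wedge\pi_Y(t)\}=2\,\mathsf P(Z'\ge Z,\ Z'\ge\delta-Z)=\Phi(-D).\qquad∎$$

For the interval prior, the best possible expected gain at a point outside the interval is thus of order $\Phi(-D)$, and $\overline\Pi^\star_y$ achieves that order.

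Under strong validity the gain disappears. With the same two-point prior, strong validity would give

$$\tfrac12\le\mathsf E F_Y(\{\Theta\})\le\tfrac12-q(\theta)\mathsf E_\theta\Delta_Y,$$

so $\Delta_Y=0$ almost surely. In particular, $\overline\Pi^\star_y$ is not strongly valid in this example. It gives calibrated judgments about assertions fixed in advance, but the level sets of its singleton plausibilities need not be confidence regions.

## 5 Conclusion

Dempster's rule and the product rule are valid for unimodal contours and interval assertions, because intervals have the Helly property. For other assertions on the line, unimodality limits the excess error to a constant factor. Convexity gives no such protection in the plane.

A different rule is valid for all assertions and improves uniformly on the prior-free IM. In the normal model, however, any valid uniform improvement has exponentially small expected gain at each fixed point of positive prior plausibility outside the core. A larger gain there must be paid for by increasing some other upper probability.

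Three questions remain.

- Theorem 2(c) identifies the sharp constant $5/2$, but not the exact worst-case error at each fixed $\alpha$.
- Theorem 4 makes no claim about assertions that contain a mode of the data contour. Some of their upper probabilities may be reducible.
- We have treated possibilistic priors only. It would be useful to have an analogue of Theorem 2 for general belief functions.
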